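# The Cost of First-Order Pure Translations of Programs with Dynamic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kostyukov et al. translate programs with dynamic memory into pure functions of second order. This work studies what it costs to lower the order to one. We give a ten-line program, without arithmetic or allocation, whose runs of $t$ steps are reproduced by a second-order pure program in time $O(t^2)$. We then consider deterministic first-order pure programs for the same task, evaluated by value or by need without memoization. They use opaque addresses and integers of at most $s$ bits, where $3\log t\le s\le ct$ for a small constant $c$. If reading an uninitialized cell is an error, their optimal time is $s^{\Theta(t/s)}$, already on heaps with at most $t$ objects. If every cell is initialized, the optimal time is again $s^{\Theta(t/s)}$ provided $s\ge t^{1/2+\varepsilon}$. In both cases polynomial time requires integers of $\Omega(t)$ bits. The lower bounds allow arbitrary operations on integers and use no complexity assumption.

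**Keywords:** dynamic memory; pure functions; higher-order programs; lower bounds; time-space tradeoffs.

## 1. Introduction

One way to verify a program with dynamic memory is to translate it into a language without assignment. Kostyukov, Batoev, Mordvinov, Kostitsyn and Misonizhnik [1] give an exact translation of this kind. A state of memory becomes a function from locations to values, and a fragment of code becomes a function that takes such a context as an argument. The result is a pure program of *second order*. They point out that a low order helps the subsequent inference of refinement types.

It is natural to ask whether *first order* is enough. A first-order translation may read the initial heap and use arbitrary recursion, but it can pass only data. With unbounded integers such a translation exists, since the history of the run can be coded by one number. That keeps the whole heap in the program under another name. The alternative is to pass little data and recompute the contents of a cell when they are needed. The real question is therefore how the running time depends on the size of the values passed.

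This paper answers the question for a simple heap program, with matching bounds. Recomputation cannot replace the context function: with opaque addresses, a first-order translation has polynomial slowdown only if its integers are a constant fraction as long as the simulated run.

The contribution of this work is as follows: (1) we prove the lower bound $w^{\Omega(t/S)}$ for first-order programs with $w$-bit addresses and $S$-bit values, on heaps with uninitialized cells; (2) we prove a variant for fully initialized heaps; (3) we give a first-order translation that matches the first bound for machine words and for opaque addresses, the two treatments of addresses found in [1]; (4) we conclude that, with $O(\log t)$-bit words and uninitialized cells, lowering the order from two to one raises the time from $O(t^2)$ to $2^{\Theta(t\log\log t/\log t)}$.

## 2. Overview

Earlier work on replacing assignment by recursion falls into three groups.

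The first group concerns *cons-free programs* on strings. First-order cons-free programs decide exactly the problems in P [3, 4], but the known simulations run for exponential time. Jones, Bhaskar, Kop and Simonsen [5] ask whether this is necessary. We prove that a superpolynomial slowdown is necessary when the input is a heap. We do not settle their question for strings, where such a bound would separate P from logarithmic space.

The second group is *comparative schematology* [6]. The closest result is Pippenger's work on pebbling with an auxiliary pushdown [7], which gives exponential gaps between program schemes. There the values are indivisible and the dependency graph is fixed in advance. A fixed graph with $t$ vertices of bounded in-degree can be evaluated with $s$ registers and a pushdown in time $t\cdot 2^{O(t/s)}$: cut it into blocks of $\Theta(s)$ vertices, and let each block recompute each earlier block once. In particular, $t/\log t$ registers give polynomial time. Our exponent is larger by the factor $\log s$, so it cannot come from any fixed graph. The factor arises because the next address to be read depends on the value just read. We also allow values to be encoded in any way.

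The third group compares *pure and impure Lisp*. Pippenger [8] proved a logarithmic gap for an on-line problem, and lazy evaluation removes the gap for that problem [9]. These results allow arguments of unbounded size, which is the resource that we restrict. Encodings of heaps by Horn clauses, such as [2], are also outside our model. They are nondeterministic, and a derived fact can be reused for free.

The proof borrows several ideas. Cutting a computation tree into pieces with one hole goes back to Lewis, Stearns and Hartmanis [10]. The union bound over the boundary states of a piece follows Borodin and Cook [11]. Random data-dependent reads are the basis of scrypt [12]. Chung, Ho and Sun [13] used them to show that a parallel machine holding a small part of a table advances little in one round. Lemma 3 below is a variant of subkey prediction [14]. The ban on reading uninitialized cells resembles the thrifty restriction on branching programs [15].

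## 3. Source and target languages

Logarithms are binary throughout.

### 3.1 Demonstration language

We use the demonstration language of [1]. It has assignments to variables and fields, allocation, and conditional jumps. A *heap* is a partial map from pairs (non-null address, field) to values. It is *total* if it is defined everywhere. Reading an undefined cell is an error. Both kinds of heaps occur in [1]: its concrete heaps are total, while its Haskell example starts from a context in which reading an unwritten cell raises an error.

Our lower bounds concern the program in Listing 1. Its input is a heap and the initial value of `p`. Its result is the final value of `res`.

```
1.  res := false
2.  Loop: goto {p = null -> Exit}
3.  res := (res != p.Bit)
4.  p.Dst.Bit := p.Bit
5.  goto {p.Src.Bit -> Turn}
6.  p := p.Left
7.  goto {true -> Loop}
8.  Turn: p := p.Right
9.  goto {true -> Loop}
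10. Exit: halt
```

*Listing 1. The program Walk.*

At each object, Walk writes one bit, reads one bit, and turns according to the bit read. Appendix A gives a second-order pure version that uses no integers and reproduces $t$ steps in time $O(t^2)$.

### 3.2 First-order programs

**Definition 1.** A *first-order program* is a finite system of equations $f(x_1,\dots,x_k)=e$, where

$$e ::= x \mid op(e,\dots,e) \mid read_{Field}(e) \mid \mathbf{if}\ e\ \mathbf{then}\ e\ \mathbf{else}\ e \mid f(e,\dots,e).$$

Values are bit strings, and addresses are strings of $w$ bits. The primitives $op$, which include constants, are arbitrary total strict functions on values. The operation $read$ returns a cell of the initial heap.

Evaluation is by value or by need. The *time* of a run is the number of calls and reads. Its *width* is the greatest length of a value passed to or returned by a call or a read.

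Integers, tuples and fully evaluated lists are all values in this sense. Lazy data structures and memo tables are not available.

**Definition 2.** A program has *opaque addresses* if its values are Booleans, integers, addresses and fixed-length tuples of these, and the only operations on addresses are $null$, equality and $read$.

This is how the symbolic terms of [1] treat addresses. Such a program does not depend on how addresses are named, so we may choose $w$ freely when analysing it.

**Definition 3.** A program $F$ *simulates $t$ steps of Walk* on a class of heaps if it returns the result of Walk on every input from the class on which Walk halts, without error, within $t$ steps. Bounds on time and width refer to these inputs. The primitives of $F$ may depend on $t$, on $w$ and on the bound on width.

## 4. The cost of first order

All proofs are given in Appendix B.

**Theorem 1.** For every first-order program $F$ there is $c>0$ with the following property. Let $t\ge2$ and $3\log t\le w\le S\le ct$.

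(a) If $F$ simulates $t$ steps of Walk with width $S$ and time $T$ on all heaps with at most $t$ objects, then
$$T\ge w^{\,ct/S}.$$

(b) If $F$ does so on all total heaps, then
$$T\ge \left(\frac{cw}{\log 2T}\right)^{ct/S}.$$

The next theorem shows what recomputation can achieve. Part (a) applies to Walk.

**Theorem 2.** Let $P$ be a program of the demonstration language that uses no integers and has a Boolean result. There is a first-order program with opaque addresses that, given $t$ and $s$, simulates $t$ steps of $P$ on all heaps. For large $t$ and $3\log t\le s\le t$ it has the following bounds.

(a) If $P$ neither allocates nor writes addresses into fields, the integers have at most $s$ bits and the time is $s^{O(t/s)}$.

(b) In general, the integers have $O(s)$ bits and the time is $t^{O((t/s)\log t)}$.

In the corollaries, the constants in the lower bounds depend on the program.

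**Corollary 1 (machine words).** Let addresses have $\lceil3\log t\rceil$ bits and all values $O(\log t)$ bits. The optimal time for a first-order simulation of $t$ steps of Walk on heaps with at most $t$ objects is $2^{\Theta(t\log\log t/\log t)}$.

**Corollary 2 (opaque addresses).** Consider first-order programs with opaque addresses and integers of at most $s$ bits that simulate $t$ steps of Walk, where $3\log t\le s\le ct$.

(a) On heaps with at most $t$ objects the optimal time is $s^{\Theta(t/s)}$.

(b) On total heaps the optimal time is $s^{\Theta(t/s)}$ if $s\ge t^{1/2+\varepsilon}$ for a fixed $\varepsilon>0$. It is at least $2^{\Omega(\sqrt t)}$ if $s\le\sqrt t$.

(c) In both cases polynomial time requires $s=\Omega(t)$, and any $s=\Omega(t)$ suffices.

Sections 5 and 6 develop the proof of Theorem 1. The run of Walk will consist of $\Theta(t/S)$ levels, each of which fills a table too large to pass as an argument. We show that computing a small part of one table requires recomputing an equally large part of the previous table many times.

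## 5. Layered heaps

Fix positive integers $\kappa$, $\ell$ and $D\le 2^\ell$, and put
$$m=400\kappa,\qquad M=50m,\qquad B=M\ell .$$

**Definition 4.** A *layered heap* is a total heap of the following form. It has *table cells* $[j,i]$ for $0\le j\le D$ and $1\le i\le B$, and a scratch cell $z$, all with $Bit=false$. For each *level* $j\in\{1,\dots,D\}$ and each $a\in\{1,\dots,M\}$ it has a complete binary tree $(j,a)$ of depth $\ell$.

- An inner node of the tree has a *challenge* $i\in\{1,\dots,B\}$. It is an object with $Bit=false$, $Dst=z$ and $Src=[j-1,i]$. Its fields $Left$ and $Right$ point to its children.
- A leaf has a *label* in $\{0,1\}^\ell$ and is stored as a chain of $\ell$ objects. The $i$-th object holds the $i$-th bit of the label in $Bit$, and has $Dst=[j,(a-1)\ell+i]$ and $Src=z$. Both $Left$ and $Right$ point to the next object. The last object points to the root of the lexicographically next tree, or to $null$ if there is none.

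Layered heaps differ only in their challenges and labels. The variable `p` starts at the root of tree $(1,1)$.

Walk passes through the trees in order. The nodes that it visits are called *true*. At level $j$ it copies the labels of the $M$ true leaves into the cells $[j,\cdot]$. Denote the resulting string by $Y_j\in\{0,1\}^B$, and let $Y_0=0$. At a node of level $j$ with challenge $i$, the direction taken is the $i$-th bit of $Y_{j-1}$. The run has $2BD$ iterations and at most $15BD$ steps. Its result is the parity of all bits of $Y_1,\dots,Y_D$.

**Definition 5.** A read from an object of a node $u$ *probes* all nodes on the path from the root of the tree to $u$, in this order, before it returns. It *opens* the tree if $u$ is the true leaf. A run is *$L$-narrow* if it probes at most $L$ distinct nodes at each depth of each tree.

Probes are only a means of accounting. They ensure that a node is probed after its ancestors, even if the program computes addresses by arithmetic.

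## 6. Regions of the call tree

Fix a first-order program $F$ and a bound $S$ on its width.

### 6.1 Call trees

A terminating run of $F$ forms a *call tree*. Its vertices are the calls and the reads, so its size is the time of the run. The children of a call are the evaluated occurrences of calls and reads in its body. Reads are leaves. The root is attached to an *environment*, which supplies the input.

We view control as a token that moves along edges and carries messages. A child is created when the token first reaches it. The first message names the function or the field, and the last one is marked as the result. Under call by value these are the only two messages, and the first also contains the arguments. Under call by need the callee may also request each argument, at most once, and the caller replies with its value. In both cases the next move of a call depends only on the messages it has received.

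The sequence of messages on the edge above a vertex is the *dialogue* of that vertex. There is a constant $\Delta$, depending only on the text of $F$, such that every vertex has at most $\Delta$ neighbours and every dialogue has at most $\Delta$ messages.

Call a sequence of at most $\Delta$ messages *admissible* if its values have at most $S$ bits. Let $N$ be the number of admissible sequences, including the empty one. Then $N=2^{O(S)}$. We assume from now on that
$$N\le 2^{\kappa\ell}.$$

On a fixed heap, the behaviour of a subtree depends only on the messages sent into it. So vertices with equal dialogues have isomorphic subtrees. Hence the vertices on a path from the root have distinct dialogues, and a run of width $S$ has depth less than $N$.

**Definition 6.** A *region* is a connected set of vertices with at most one edge leading down out of it. The lower end of that edge is its *hole*. A set of vertices is *$j$-heavy* if its reads open at least $m$ trees of level $j$.

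### 6.2 Replaying a region

We want to describe a region by its two boundary dialogues. The position of the hole may be too long to record, so we recognize the hole by its dialogue.

**Definition 7.** Let $\alpha=(\delta_0,\delta_1)$ be a pair of admissible sequences. The *replay* $F_\alpha$ runs like $F$, with two changes.

1. The environment sends the downward messages of $\delta_0$.
2. A vertex that is about to create a child first plays against $\delta_1$. As long as its messages agree with $\delta_1$, it takes the replies from $\delta_1$. At the first disagreement it creates the child, resends the earlier messages, discards the replies to them, and continues normally. If $\delta_1$ is empty, children are created at once.

The replay stops if a reply is missing or malformed, a dialogue ceases to be admissible, or the depth reaches $N$.

A replay is defined on every layered heap. The next move of each of its calls still depends only on the messages that the call has received.

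**Lemma 1.** Let $P$ be a region in a terminating run of $F$ of width $S$. There is $\alpha$ such that, on the same heap, $F_\alpha$ builds exactly a region $P'\supseteq P$ of that run, with the same dialogues, and $|P'|\le2|P|$.

### 6.3 Local computation

Fix a level $j\ge2$. Fix all challenges and labels except the following two groups:

- $Y=Y_{j-1}$, the labels of the true leaves of level $j-1$;
- $R$, the challenges of level $j$.

The fixed data determine which leaves of level $j-1$ are true. In a uniformly random layered heap, $Y$ and $R$ are uniform and independent given the fixed data.

**Definition 8.** Let $W$ be a set of fewer than $m$ trees of level $j-1$. A read is *$W$-forbidden* if it opens a tree of level $j-1$ outside $W$. For a moment $\tau$ of a replay, let $X(\tau,W)$ consist of the $W$-forbidden reads created before $\tau$ and their pairwise lowest common ancestors. The replay is *$W$-local* on $[\tau,\tau']$ if, during this interval, it creates no $W$-forbidden read and the token visits neither $X(\tau,W)$ nor the environment.

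Intuitively, a local computation knows little about $Y$, however long it runs. The next lemma makes this precise.

**Lemma 2.** There is a set $\Gamma$ of at most $N^5\,2^{M+m\ell}$ functions, each mapping $R$ to a sequence of probes, with the following property. Suppose that at a moment $\tau$ of $F_\alpha$ the token is at a read from a tree of level $j$. Then $\alpha$, $W$, $Y$ and the run up to $\tau$ determine some $\gamma\in\Gamma$ such that, whenever the replay is $W$-local on $[\tau,\tau']$, the sequence $\gamma(R)$ begins with a subsequence of the probes made before $\tau$, followed by all probes made in $[\tau,\tau']$.

Now fix an integer $L\ge1$, and put
$$\lambda=\lceil 2000\log 2L\rceil,\qquad d=\lambda m,\qquad n=\lfloor \ell/\lambda\rfloor,\qquad \theta=\bigl(2L^m(3/4)^{d/2}\bigr)^{1/2}.$$
In Lemmas 3–5 we assume $n\ge32\Delta^2$. In particular, $\lambda\le\ell$ and $\ell\ge 64000$.

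**Definition 9.** A *frontier* $u=(u_a)$ is a set of at most $m$ nodes in distinct trees $(j,a)$. We write $R^u$ for the part of $R$ outside the subtrees rooted at these nodes.

A *step vector* for $u$ is a tuple $k=(k_a)$ of nonnegative integers with sum $d$, where $k_a$ is at most the number of nodes on a path from $u_a$ to a leaf.

For $y\in\{0,1\}^B$, let $end(y,R)$ be the tuple of nodes reached from $u_a$ in $k_a-1$ steps, for all $a$ with $k_a\ge1$, when directions are read from $y$. A function $\gamma\in\Gamma$ *hits* $y$ if every node of $end(y,R)$ is among the first $L$ distinct nodes of its tree and depth in $\gamma(R)$.

**Lemma 3.** Fix $\gamma$, $u$, $k$ and $R^u$, and choose the rest of $R$ uniformly. At most $2^{0.9B}$ strings $y$ are hit with probability greater than $\theta$.

### 6.4 Growth of heavy regions

**Definition 10.** Fix $\alpha$ and a set $A$ of $m$ trees of level $j$. An *advance* of $F_\alpha$ is the first probe of a true node in a tree from $A$. For $1\le i\le n$, *chunk $i$* is the time interval from just before advance number $(i-1)d+1$ to advance number $id$. It is *easy* if

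- advance number $id$ occurs,
- the replay is $L$-narrow up to that advance, and
- the replay is $W$-local on the chunk for some $W$.

**Lemma 4.** There is a layered heap on which, for all $j\ge2$, all $\alpha$ and all $A$, fewer than $n/2$ chunks are easy.

So most chunks are interrupted by work that involves a substantial part of the previous level. This forces many disjoint recomputations.

**Lemma 5.** Suppose that on the heap of Lemma 4 the run of $F$ terminates, has width $S$ and is $L$-narrow. Let $H_j$ be the least size of a $j$-heavy region in this run, or $\infty$ if there is none. Then for $j\ge2$,
$$H_j\ge \frac{n}{32\Delta^2}\,H_{j-1}.$$

**Theorem 3.** Let $N\le2^{\kappa\ell}$ and $D\le2^\ell$. Suppose that on every layered heap $F$ returns the result of Walk by an $L$-narrow run of width $S$. Then on some layered heap its time is at least $\bigl(n/(32\Delta^2)\bigr)^{D-1}$.

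Theorem 1 follows by taking $L=1$ in part (a) and $L=T$ in part (b).

## 7. Conclusion

For deterministic pure programs without memoization, the second order in [1] cannot be lowered without either long arguments or superpolynomial slowdown. For Walk the cost is determined, up to a constant in the exponent, in the settings of Corollaries 1 and 2(a), and on total heaps with opaque addresses for $s\ge t^{1/2+\varepsilon}$.

The results do not separate complexity classes. Theorem 1(a) uses the fact that a wrong read is fatal, and in Theorem 1(b) the heap has size exponential in $w$.

Three gaps remain. When addresses are short and values are long, the exponents in Theorems 1(a) and 2(a) differ by the factor $\log S/\log w$. On total heaps we have no matching bounds for $s\le t^{1/2+o(1)}$. Finally, programs that write addresses might be harder than Walk, although by Theorem 2(b) the exponent can exceed that of Corollary 2(a) by at most a factor $O(\log^2t)$.

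## A. A second-order translation of Walk

The code follows the hand translation in Appendix A of [1]. The functions `bit`, `src`, `dst`, `left` and `right` read the initial heap.

```haskell
upd :: (Addr -> Bool) -> Addr -> Bool -> Addr -> Bool
upd ctx a v x = if x == a then v else ctx x

walk :: (Addr -> Bool) -> Addr -> Bool -> Bool
walk ctx p res
  | p == nil  = res
  | otherwise =
      let v    = ctx p
          ctx' = upd ctx (dst p) v
          p'   = if ctx' (src p) then right p else left p
      in  walk ctx' p' (res /= v)

result p = walk bit p False
```

After $i$ iterations the context is a chain of $i$ partial applications. Their arguments are evaluated at most once under either strategy. Each iteration consults the chain twice, so the total time is $O(t^2)$. A cell of the initial heap is read only if Walk reads its initial value.

## B. Proofs

### Proof of Lemma 1

Let $\delta_0$ be the dialogue of the top vertex of $P$. If $P$ has no hole, take $\delta_1$ empty and $P'=P$.

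Suppose that some vertex $v\in P$ has the same dialogue as the hole. Then $v$ is not an ancestor of the hole, so the whole subtree of $v$ lies in $P$. This subtree is isomorphic to that of the hole. Let $P'$ be $P$ together with the subtree of the hole, and take $\delta_1$ empty. Then $|P'|\le2|P|$.

Otherwise let $\delta_1$ be the dialogue of the hole, and let $P'=P$. The replies of a subtree depend only on the messages sent into it. So, while a parent's messages agree with $\delta_1$, the recorded replies are those that the real child would give. By induction from the leaves, every vertex of $P$ receives in the replay the same replies as in the original run.

A complete dialogue ends with its only result message, so it is not a proper prefix of another one. Hence a child is never created exactly when its dialogue is $\delta_1$. By assumption this happens only at the hole.

In all three cases the dialogues are admissible and the depth is less than $N$, so the replay is not stopped early. ∎

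### Proof of Lemma 2

Delete $X=X(\tau,W)$ from the tree built up to $\tau$. The token is at a read that is not forbidden, so it is not in $X$. Let $K$ be the component that contains it.

The set $X$ is closed under lowest common ancestors. If two edges led down from $K$, the lowest common ancestor of their lower ends would lie in both $K$ and $X$. So $K$ has at most one hole. If it has a hole, then there is a forbidden read below the top of $K$, and every such read lies in the subtree of the hole.

Describe $K$ by the following data:

- $\alpha$, the set $W$, and the labels of the true leaves of the trees in $W$;
- the dialogues, up to $\tau$, of the top vertex and of the hole (empty if there is no hole);
- the depth of the hole below the top vertex.

There are at most $N^2\cdot2^M\cdot2^{m\ell}\cdot N^3$ descriptions. A description defines $\gamma(R)$ by two passes.

*First pass,* made only if there is a hole. Run a vertex of $F_\alpha$ against the top dialogue until a forbidden read is created below it, and stop before this read returns. Among the read and its ancestors, take the one at the recorded depth. By the preceding paragraphs, this is the position of the hole.

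*Second pass.* Run the vertex again, taking the replies at that position from the recorded dialogue of the hole. Output all probes. Stop when a recording has no further reply or a forbidden read is created.

Both passes obey the stopping rules of a replay, and the output is empty if the first pass fails. Neither pass uses a label of $Y$ outside $W$. So $\gamma$ is a function of $R$ alone.

The second pass reproduces the history of $K$ up to $\tau$. It then follows the replay until the token crosses a boundary edge of $K$ or a forbidden read is created. Boundary edges of $K$ lead to $X$ or to the environment, so neither happens while the replay is $W$-local. ∎

### Proof of Lemma 3

Let $Z$ be the set of strings hit with probability greater than $\theta$, and suppose that $|Z|>2^{0.9B}$. Choose $y,y'\in Z$ uniformly and independently.

For fixed $R$, a hit means that $end(y,R)$ lies in a set of at most $L^m$ tuples that does not depend on $y$. By the Cauchy–Schwarz inequality,
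$$\Pr_y[\gamma\text{ hits }y]^2\le L^m\Pr_{y,y'}[end(y,R)=end(y',R)].$$
Averaging over $R$ and using convexity, we get
$$\theta^2<L^m\Pr_{y,y',R}[end(y,R)=end(y',R)].\tag{1}$$

Suppose that $y$ and $y'$ differ in at least $B/4$ positions. Their endpoints coincide only if the two walks agree at every step. There are at least $d-m\ge d/2$ steps in all. Each step meets a new, independent, uniform challenge, on which the walks agree with probability at most $3/4$. So the endpoints coincide with probability at most $(3/4)^{d/2}$.

A Hamming ball of radius $B/4$ has at most $2^{0.82B}$ points, since the binary entropy of $1/4$ is less than $0.82$. So $y$ and $y'$ differ in fewer than $B/4$ positions with probability at most $2^{-0.08B}$. This is at most $(3/4)^{d/2}$, because $d\le m\ell=B/50$.

Thus the right side of (1) is at most $2L^m(3/4)^{d/2}=\theta^2$, a contradiction. ∎

### Proof of Lemma 4

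Choose a layered heap uniformly. Fix $j\ge2$, and condition on everything except $Y$ and $R$. We show that the claim fails at level $j$ with probability less than $2^{-\ell}$. Since $D\le2^\ell$, this proves the lemma.

**Good frontiers.** Call a frontier $u$ *good* if, for all $\gamma\in\Gamma$ and all step vectors $k$, the probability that $\gamma$ hits $Y$, conditioned on $(Y,R^u)$, is at most $\theta$. Whether $u$ is good depends only on $(Y,R^u)$.

There are at most $2^{M+m(\ell+1)}$ frontiers. Each has at most
$$\binom{d+m}{m}\le(3(\lambda+1))^m$$
step vectors. So there are at most $2^{M+2m\ell}$ pairs $(u,k)$, and at most
$$2^{5\kappa\ell+2M+3m\ell}\le2^{4m\ell}$$
triples $(\gamma,u,k)$. The string $Y$ is uniform and independent of $R$. By Lemma 3, each triple violates goodness with probability at most $2^{-B/10}=2^{-5m\ell}$. So all frontiers are good except with probability at most $2^{-m\ell}$.

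**One chunk.** Fix $\alpha$ and $A$. The *frontier of a chunk* consists of the first true node not yet probed at the start of the chunk, in each tree of $A$ that has one. No node in the subtrees of this frontier has been probed, since a node is probed after its ancestors.

Suppose that chunk $i$ starts at moment $\tau$ with frontier $u$. Changing challenges inside the subtrees of $u$ changes neither the run up to $\tau$ nor the true paths down to $u$. So the event that chunk $i$ starts with frontier $u$ is determined by $(Y,R^u)$, and on this event so is the run up to $\tau$.

Condition on a value of $(Y,R^u)$ for which this event holds and $u$ is good. The rest of $R$ is uniform. For each $W$, Lemma 2 gives a fixed function $\gamma_W$.

Suppose that the chunk is easy, with witness $W$. Let $k_a$ be the number of its advances in tree $(j,a)$. The last advances of the chunk in the individual trees form the tuple $end(Y,R)$. By Lemma 2 they occur in an initial segment of $\gamma_W(R)$ that consists of probes made by the replay up to the end of the chunk. The replay is $L$-narrow up to that moment, so $\gamma_W$ hits $Y$.

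Summing over $W$ and $k$, the chunk is easy with conditional probability at most
$$q=2^M(3(\lambda+1))^m\,\theta .$$
Since $\theta\le\sqrt2\,L^{m/2}2^{-d/10}$ and $\lambda\ge2000\log 2L$,
$$\frac{\log 4q}{m}\le 53+\log(3(\lambda+1))+\frac{\log L}{2}-\frac{\lambda}{10}\le-\frac{\lambda}{20}.$$
Thus $4q\le2^{-d/20}$.

**Many chunks.** Let $E_i$ be the event that chunk $i$ is easy and its frontier is good. If chunk $i$ starts with frontier $u$, then every $E_{i'}$ with $i'<i$ is determined by $(Y,R^u)$. Indeed, chunk $i'$ has already ended, and for its frontier $u'$ the data $R^{u'}$ are a part of $R^u$.

By induction on $|I|$, conditioning at the last index of $I$, we obtain
$$\Pr\Bigl[\bigcap_{i\in I}E_i\Bigr]\le q^{|I|}\qquad\text{for all } I\subseteq\{1,\dots,n\}.$$
We have $dn\ge m\ell/2$. So the probability that at least $n/2$ of the events $E_i$ hold is at most
$$2^nq^{n/2}=(4q)^{n/2}\le2^{-dn/40}\le2^{-m\ell/80}=2^{-5\kappa\ell}.$$

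There are at most $N^22^M\le2^{3\kappa\ell}$ pairs $(\alpha,A)$. Hence the claim fails at level $j$ with probability at most $2^{-m\ell}+2^{-2\kappa\ell}<2^{-\ell}$. ∎

### Proof of Lemma 5

Let $P$ be a $j$-heavy region. Take $\alpha$ and $P'$ from Lemma 1, and let $A$ consist of $m$ trees of level $j$ opened by $P$. The replay $F_\alpha$ makes $m(\ell+1)\ge nd$ advances, so it completes all $n$ chunks. It is $L$-narrow, since all its reads are reads of the original run.

**Clusters.** In the tree $P'$, repeatedly choose a lowest vertex whose remaining subtree is $(j-1)$-heavy, and remove that subtree. Call the removed sets *clusters*, and let $g$ be their number.

Let $X$ consist of the roots of the clusters and their pairwise lowest common ancestors. Then $|X|\le2g$. A single read opens at most one tree, so $X$ contains no read.

Let $C$ be a component of $P'-X$. Since $X$ is closed under lowest common ancestors, at most one edge of $P'$ leads down from $C$. Also, $C$ is not $(j-1)$-heavy. It lies either in the part left at the end, or in the remaining subtree of a child of a cluster root, and neither of these is heavy.

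**There are many clusters.** Suppose that during some chunk, starting at $\tau$, the token visits neither $X$ nor the environment. Then it stays in one component $C$. Let $W$ be the set of trees of level $j-1$ opened by $C$, so that $|W|<m$.

The component contains no $W$-forbidden read. Nor does it contain the lowest common ancestor of two such reads, since the paths down to them would leave $C$ by different edges. So $C$ is disjoint from $X(\tau,W)$. The replay is therefore $W$-local on the chunk, and the chunk is easy.

The token enters each vertex at most $\Delta^2$ times and the environment at most $\Delta$ times. Chunks are disjoint in time and start at reads. So at most $2g\Delta^2+\Delta$ chunks are not easy. By Lemma 4 this number exceeds $n/2$. Since $n\ge4\Delta$,
$$g\ge \frac{n}{8\Delta^2}.$$

**Half of the clusters are regions.** In the original call tree, an edge leading down from a cluster ends at the root of another cluster or at the hole of $P'$. No such edge ends at the root of a topmost cluster. So there are at most $g$ such edges, and at most $g/2$ clusters have two or more of them.

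The other clusters are disjoint $(j-1)$-heavy regions. Therefore
$$2|P|\ge|P'|\ge \frac g2\,H_{j-1}\ge\frac{n}{16\Delta^2}\,H_{j-1}.\qquad∎$$

### Proof of Theorem 3

If $n<32\Delta^2$, the bound is at most $1$ and there is nothing to prove. Otherwise take the heap of Lemma 4.

The run opens every tree of level $D$. If it missed one, flipping a bit in the label of its true leaf would give a layered heap with the same run of $F$ and the opposite result of Walk. So the whole call tree is a $D$-heavy region, and its size is at least $H_D$. Now apply Lemma 5 repeatedly, and use $H_1\ge1$. ∎

### Proof of Theorem 1

All constants below depend only on the text of $F$. By taking $c$ small we may assume that $t$, $w$ and $t/S$ are large.

Let $N\le2^{CS}$. Put
$$\ell=\lfloor w/2\rfloor,\qquad \kappa=\lceil CS/\ell\rceil,\qquad D=\lfloor t/(15B)\rfloor .$$
Then $B=20000\kappa\ell=O(S)$, so $D-1=\Omega(t/S)$. Also $D\le t\le2^{w/3}\le2^\ell$. A layered heap needs at most
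$$DM(\ell+1)2^\ell+(D+1)B+2\le t\,2^\ell\le2^w$$
addresses, and Walk halts on it within $t$ steps.

(a) From a layered heap, delete all objects except the table cells, the scratch cell and the objects of true nodes. At most $5BD\le t$ objects remain, and the run of Walk is unchanged.

On this heap $F$ returns the correct result, so it reads no deleted object. Hence it has the same run on the layered heap, and this run probes only true nodes. Theorem 3 applies with $L=1$. It gives $T\ge(\Omega(w))^{D-1}\ge w^{ct/S}$.

(b) A read probes at most one node at each depth. So a run of time at most $T$ is $T$-narrow, and Theorem 3 applies with $L=T$.

If $cw/\log2T\le1$, the claim is trivial. Otherwise, for small $c$, we have $n/(32\Delta^2)\ge cw/\log 2T$ and $D-1\ge ct/S$. ∎

### Proof of Theorem 2

Normalize $P$ so that each instruction is a copy, an assignment of a constant, a Boolean operation or comparison on variables, a field read, a field write, an allocation, a jump on a variable, or a halt. This changes $t$ by a constant factor. Both constructions below read a cell of the initial heap only if $P$ reads its initial value.

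**(a)** Let $b_i$ be the value obtained at step $i$ if that step reads a Boolean field, and $false$ otherwise.

Given $b_1,\dots,b_{i-1}$, a tail-recursive *scan* can follow the first $i-1$ steps of $P$, keeping only the instruction number and the variables. It takes Boolean fields from the bits $b$, takes address fields from the initial heap, and skips writes.

Two scans compute $b_i$. The first finds the cell read at step $i$. The second remembers the last value written to that cell. If there is none, the value comes from the initial heap.

Group the bits into blocks of $s$. The function $block(j)$ returns the $j$-th block as an integer. It computes the bits one after another, keeping those already found in an argument. Each scan calls $block(1),\dots,block(j-1)$ once each, and keeps only the block in use.

Let $T_j$ be the time of $block(j)$, and put $U_j=Ct+T_1+\dots+T_j$ for a suitable constant $C$. Then $T_j\le2sU_{j-1}$, so $U_j\le(2s+1)U_{j-1}$. A final scan over the $O(t/s)$ blocks gives the result in time
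$$Ct\,(2s+1)^{O(t/s)}=s^{O(t/s)},$$
where we used $t\le s\,2^{t/s}$. The integers are blocks and step counters, so they have at most $s$ bits.

**(b)** Represent an initial address $x$ by $(x,0)$, and the address allocated at step $i$ by $(null,i)$.

Define a log entry $e_i$ of $O(\log t)$ bits. It holds the instruction executed at step $i$. For a Boolean operation or comparison it also holds the outcome. For a field read it holds the number of the last step that wrote that cell, or $0$ if there is none.

Given $e_1,\dots,e_i$, the value $val(i,x)$ of a variable $x$ after step $i$ is computed as follows.

- If $i=0$, it is the input value.
- If step $i$ does not assign $x$, it is $val(i-1,x)$. If the step is `x := y`, it is $val(i-1,y)$.
- For a constant, an allocation, a Boolean operation or a comparison, it is determined by $i$ and $e_i$.
- For `x := y.F` whose last writer is a step $k>0$ of the form `y'.F := z`, it is $val(k-1,z)$. If there is no writer, it is read from the initial heap at $val(i-1,y)$.

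Each case makes at most one recursive call, with a smaller step number. So $val$ needs $O(t)$ lookups in the log.

The entry $e_{i+1}$ needs $O(t)$ evaluations of $val$. In particular, the last writer is found by comparing the cell being read with the cell written at each earlier step. So one entry costs $O(t^2)$ lookups.

Group the entries into blocks of $\lceil s/\log t\rceil$. Keep the current block in an argument, and answer a lookup in an earlier block by recomputing that block. Then $T_j\le t^{O(1)}(1+\max_{i<j}T_i)$. There are $O((t/s)\log t)$ blocks, which gives the bound. ∎

### Proof of the corollaries

All upper bounds follow from Theorem 2(a). The lower bound in Corollary 1 is Theorem 1(a) with $w,S=\Theta(\log t)$.

For Corollary 2, name the addresses by strings of $w\ge s$ bits. A program with opaque addresses then has width $S=O(w)$. Part (a) is Theorem 1(a) with $w=s$.

For part (b), let first $s\ge t^{1/2+\varepsilon}$, and take $w=s$. If $\log2T\ge\sqrt t$, then $T\ge s^{t/s}$ for large $t$. Otherwise the base in Theorem 1(b) is $\Omega(t^\varepsilon)$, so $T\ge t^{\Omega(t/s)}$.

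Now let $s\le\sqrt t$, and take $w=\lceil2\sqrt t/c\rceil$ with $c$ from Theorem 1. Either $\log 2T\ge\sqrt t$, or the base is at least $2$ and the exponent is $\Omega(\sqrt t)$. In both cases $T\ge2^{\Omega(\sqrt t)}$.

For part (c), apply (a) or (b) with $s'=\max(s,\lceil t^{2/3}\rceil)$ in place of $s$. This gives $T\ge t^{\Omega(t/s')}$, which is polynomial only if $s=\Omega(t)$. ∎
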